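# Exact Label Simulation for Bayesian Mixtures of Deformable Templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating a mixture of deformable templates requires simulating a hidden label for each image. Allassonnière and Kuhn draw it from harmonic means computed along one auxiliary Markov chain per component. This draw is biased, and their convergence theorem lets the length $J$ of the chains tend to infinity. We show that the same weights become exact for every fixed $J$, even $J=1$, if only the chain of the selected component is advanced. We compute the asymptotic variance of the resulting labels and prove that bounded trajectories of the associated SAEM algorithm approach the critical points of the posterior. We also determine which laws on finitely many labels an ergodic chain can simulate exactly from noisy evaluations. For weights $e^{g(\mu_t)}$, with $\mu_t$ known only through unbiased estimates, we give necessary and sufficient conditions on $g$. They are a one-sided variation condition for positive estimates and a local Lipschitz condition for signed ones.

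**Keywords:** mixture models, deformable templates, harmonic mean, exact MCMC, stochastic approximation, Bernoulli factory.

**AMS:** 60J22, 62F15, 62L20, 65C05.

## 1. Introduction

A heterogeneous population of images can be described by several templates, each with its own law of deformations [1]. Fitting such a model by a stochastic EM algorithm requires simulating the deformation and the label of each image. The label is the delicate part. A deformation fitted to one template rarely suits another, so a Gibbs sampler alternating between the two variables hardly ever changes component.

To avoid this trap, Allassonnière and Kuhn [2] run $J$ steps of a separate chain for each component. They then draw the label in proportion to harmonic mean estimates [9, 16] of the marginal likelihoods. Their theorem requires $J\to\infty$. Their experiments use $J=50$, on the intuition that the successive EM iterations pool their auxiliary steps.

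Earlier work gives little hope for a fixed $J$. For $J=1$ the weights are those of Scott [19]. Robert and Marin [18] showed that they are biased, and argued that a valid version must simulate from pseudo-priors, as Carlin and Chib do [6]. This is the route taken for mixtures in [8] and for deformable templates in [14]. The pseudo-marginal method [3] needs a nonnegative unbiased estimate of the marginal likelihood, whereas a harmonic mean supplies one of its *reciprocal*. Jacob and Thiery [12] proved that no general procedure converts the latter into the former.

We ask whether these same harmonic means can nevertheless give exact labels at fixed $J$. They can: it suffices to leave the unselected chains where they are. The resulting sampler needs no pseudo-prior simulation and no bound on the weights, and its label variance does not involve the overlap between components.

This raises a second question: which property of $x\mapsto1/x$ makes exactness possible? We answer it by characterising the label laws that an ergodic chain can attain. The result is an analogue for Markov chains of the Bernoulli factory theorem of Keane and O'Brien [13], with differences of semicontinuous functions in place of continuous ones.

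Section 2 recalls the model and Section 3 describes the samplers. The theorems are stated in Section 4 and illustrated in Section 5. Proofs are deferred to Section 6, and Section 7 discusses the limits of the results.

## 2. The observation model

### 2.1. Templates, deformations and labels

We follow [1, 2]. There are $n$ images and $m\ge2$ components. Independently for each image,
$$
\mathbb P(\tau_i=t)=\rho_t,\qquad \beta_i\mid\tau_i\sim\mathcal N(0,\Gamma_{\tau_i}),\qquad y_i\mid\beta_i,\tau_i\sim\mathcal N(K_p^{\beta_i}\alpha_{\tau_i},\sigma_{\tau_i}^2 I).
$$
Here $\beta\in\mathbb R^d$ codes a deformation and $\alpha_t$ a template. The matrix $K_p^\beta$ contains the photometric kernel evaluated at the displaced pixels. We assume that it is bounded and continuous in $\beta$, as it is for Gaussian kernels. As in the convergence theorem of [2], the $\sigma_t$ are fixed. The parameter is $\eta=(\alpha_t,\Gamma_t,\rho_t)_{t\le m}$.

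For one image $y$ and one value of $\eta$, write
$$
L_t(\xi)=q(y\mid\xi,t,\eta),\quad \gamma_t(\xi)=q(y,\xi,t\mid\eta),\quad Z_t=\int\gamma_t,\quad \pi_t=\frac{\gamma_t}{Z_t},\quad p_t=\frac{Z_t}{\sum_s Z_s}.
$$
The posterior law of $(\tau,\beta)$ is $p_t\,\pi_t(d\beta)$.

### 2.2. The Bayesian estimator

We use the conjugate priors of [2], with $a_\rho>0$, and denote the log-posterior by $l(\eta)$. The sufficient statistic $S$ has components
$$
(S_{0,t},S_{1,t},S_{2,t},S_{3,t})=\sum_{i:\,\tau_i=t}\big(1,\ (K_p^{\beta_i})^\top y_i,\ (K_p^{\beta_i})^\top K_p^{\beta_i},\ \beta_i\beta_i^\top\big).
$$
Let $\mathcal S_a$ be the closed convex hull of its range. The maximisation step $\hat\eta(s)$ is
$$
\rho_t\propto s_{0,t}+a_\rho,\qquad \Gamma_t=\frac{s_{3,t}+a_g\Sigma_g}{s_{0,t}+a_g},\qquad \alpha_t=(s_{2,t}+\sigma_t^2\Sigma_p^{-1})^{-1}(s_{1,t}+\sigma_t^2\Sigma_p^{-1}\mu_p),\tag{1}
$$
where $a_\rho,a_g,\Sigma_g,\Sigma_p,\mu_p$ are the hyper-parameters. It is smooth on a neighbourhood of $\mathcal S_a$. At iteration $k$, the stochastic approximation EM (SAEM) algorithm [7] simulates the missing data using $\eta_{k-1}$ and sets
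$$
s_k=s_{k-1}+\Delta_k\big(S(\boldsymbol\beta_k,\boldsymbol\tau_k)-s_{k-1}\big),\qquad \eta_k=\hat\eta(s_k).\tag{2}
$$

## 3. Simulation of the missing data

### 3.1. Auxiliary chains and harmonic weights

Let $\Pi_t$ be a Markov kernel preserving $\pi_t$. In [2] it is one sweep of the *hybrid Gibbs sampler*. Each coordinate in turn is proposed from its conditional law under $\mathcal N(0,\Gamma_t)$, and is accepted if an independent uniform variable is below the ratio of the new to the old value of $L_t$.

Choose a positive probability density $f_t$ and put $X_t=f_t/\gamma_t$, so that $\pi_t(X_t)=1/Z_t$. For a *block* $b=(\xi^1,\dots,\xi^J)$, define
$$
\bar X_t(b)=\frac1J\sum_{j=1}^JX_t(\xi^j),\qquad Y_t=Z_t\bar X_t.
$$
Let $Q_t$ be the law of $J$ consecutive states of the stationary chain. Then $Q_t(Y_t)=1$. Given one block per component, the rule of [2] is
$$
\mathbb P(\tau=t\mid b_1,\dots,b_m)=\frac{1/\bar X_t(b_t)}{\sum_s1/\bar X_s(b_s)}.\tag{3}
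$$
There $f_t$ is the prior $\mathcal N(0,\Gamma_t)$, and all blocks are regenerated at each iteration.

**Remark 1.** This procedure is biased for every $J$, even with stationary blocks. Take $m=2$, $\alpha_2=0$ and $L_1$ non-constant. Then $\bar X_2=1/Z_2$. The law $Q_1$ dominates a measure with positive density, so $\bar X_1$ is not almost surely constant. By Jensen's inequality,
$$
\mathbb P(\tau=1)=\mathbb E\frac1{1+Z_2\bar X_1}>\frac1{1+Z_2/Z_1}=p_1 .
$$

### 3.2. The transition: only the selected chain moves

We store the blocks between iterations.

**Algorithm 1** (one transition, for one image).

1. Draw $\tau$ from (3), evaluating the stored blocks at the current parameter.
2. Run $J$ steps of $\Pi_\tau$ from the last point of $b_\tau$, and replace $b_\tau$ by these $J$ points. Keep all other blocks unchanged.
3. Return $\tau$ and the last point $\beta$ of the new block.

This costs $J$ sweeps, against $(m+1)J$ in [2], plus $mJ$ likelihood evaluations when the parameter changes.

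**Remark 2.** For $J=1$, Algorithm 1 is the Metropolised Carlin–Chib sampler [6, 8] with its pseudo-prior draws deleted. The "frozen" sampler of [8] does the opposite: it keeps those draws and deletes step 2. Retaining inactive variables between iterations also appears in [5].

### 3.3. General label samplers

We now keep only the numerical values returned by the auxiliary simulations. Let $\mathcal P$ be a set of laws on $\mathbb R^m$. Independent draws from an unknown $P\in\mathcal P$ are available, and the target $p(P)$ is a probability vector with $m$ positive entries.

**Definition.** A *label sampler* consists of a standard Borel state space $\Omega$, a measurable label map $\ell:\Omega\to\{1,\dots,m\}$, and a transition rule which does not depend on $P$. The rule uses independent randomness and reads fresh draws up to a stopping time, almost surely finite for every state and every $P\in\mathcal P$. The new state is a measurable function of the old state and of what has been read. Denote the resulting kernel by $K_P$.

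The sampler is *exact* if, for every $P\in\mathcal P$, the kernel $K_P$ is $\varphi$-irreducible and has an invariant probability $\nu_P$ with $\nu_P(\ell=t)=p_t(P)$ for all $t$.

We are mainly interested in draws with independent coordinates of means $\mu_1,\dots,\mu_m$, and in targets
$$
p_t\propto\exp g(\mu_t).\tag{4}
$$
The harmonic weights correspond to $g(x)=-\log x$, and they can have any law on $(0,\infty)$ with finite mean $\mu$. Indeed, choose a function $X$ with this law under a density $\pi$, and take $\gamma=\pi/\mu$ and $f=X\gamma$.

Memory is necessary for this target. A label produced afresh has a law which is continuous in $P$ for total variation, whereas an arbitrarily small perturbation of $P$ can raise a mean by any amount. This is the obstruction used in [12].

## 4. Exactness and convergence theorems

### 4.1. Exactness for every block length

Fix $y$ and $\eta$, and consider the following assumptions.

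**(A1)** For all $t$ and $\xi$, $\Pi_t^k(\xi,\cdot)\to\pi_t$ in total variation.

**(A2)** Each $\Pi_t$ is geometrically ergodic, and $\pi_t(X_t^{2+\varepsilon})<\infty$ for some $\varepsilon>0$.

Both hold for the choices of [2], by Lemma 1 below with $n=m=J=1$ and the boundedness of $X_t$. Under (A2), let $\varsigma_t^2$ be the asymptotic variance of $Z_tX_t$ along the chain $\Pi_t$.

**Theorem 1.** *Let $J\ge1$.*

*(i) Algorithm 1 preserves the probability*
$$
\nu(t,db)=p_t\,Q_t(db_t)\prod_{s\ne t}Y_s(b_s)\,Q_s(db_s),\tag{5}
$$
*under which $(\tau,\beta)$ has exactly the posterior law.*

*(ii) Under (A1), from any initial blocks, the empirical mean of any posterior-integrable function of $(\tau,\beta)$ converges almost surely to its posterior expectation.*

*(iii) Let $N_t$ count the occurrences of label $t$ in the first $k$ transitions. Under (A1) and (A2), $(N_t-kp_t)/\sqrt k$ converges in law to a centred Gaussian with variance*
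$$
p_t(1-p_t)^2v_t+p_t^2\sum_{s\ne t}p_sv_s,\qquad\text{where}\quad v_s=1+\operatorname{Var}_{Q_s}(Y_s)+\frac{\varsigma_s^2}{J}.\tag{6}
$$

Independent labels correspond to $v_s=1$. For $m=2$, the integrated autocorrelation time of the label is exactly $p_2v_1+p_1v_2$. Each $v_s$ depends on one component only.

Since $J\operatorname{Var}_{Q_s}(Y_s)\to\varsigma_s^2$, the harmonic means contribute a term of order $1/(kJ)$ to the asymptotic variance of $N_t/k$. For Algorithm 1, the auxiliary steps are therefore pooled in the way that [2] hoped for.

### 4.2. Convergence of the estimation algorithm

**Theorem 2.** *Run (2) with one transition of Algorithm 1 per image and per iteration, independently across images. Use the hybrid Gibbs sampler, the current prior as $f_t$, and any fixed $J\ge1$. Assume that $\Delta_k\in(0,1]$ is non-increasing, with $\sum\Delta_k=\infty$ and $\sum\Delta_k^2<\infty$. Then, for all $s_0\in\mathcal S_a$ and all initial blocks,*
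$$
\operatorname{dist}\big(\eta_k,\{\nabla l=0\}\big)\longrightarrow0\quad\text{almost surely on }\{\sup_k|s_k|<\infty\}.
$$

We do not prove boundedness. In [2] it is obtained from a truncation scheme and an assumption on the critical set.

### 4.3. The label laws that can be simulated exactly

For a metric space $M$, let $\mathcal D(M)$ be the vector space of functions $u-v$ with $u,v:M\to[0,\infty)$ lower semicontinuous (l.s.c.). Such differences were studied by Sierpiński [20]. They include all continuous functions and all indicators of open sets.

**Theorem 3.** *Put $H_t=\log(p_t/p_1)$.*

*(i) Suppose that the laws in $\mathcal P$ are mutually absolutely continuous and that an exact sampler exists. Then, for the total variation topology, every point has a neighbourhood $U$ such that $H_t\in\mathcal D(U)$ for all $t$.*

*(ii) Suppose that $H_t\in\mathcal D(\mathcal P)$ for all $t$, for the weak topology. Then there is an exact sampler which reads at most one draw per transition and converges in total variation from every state.*

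*In particular, for laws with a common support in $\mathbb Z^m$, an exact sampler exists if and only if every $H_t$ belongs to $\mathcal D(\mathcal P)$.*

For functions of the means the criterion becomes explicit. Write $\operatorname{var}(g;[a,c])$ for the total variation of $g$ on $[a,c]$.

**Theorem 4.** *Let the coordinates of a draw be independent, each with an arbitrary law in one of the classes below. An exact sampler for (4) exists if and only if $g$ satisfies the corresponding condition.*

| | Class of laws | Condition on $g$ |
|---|---|---|
| (a) | on $(0,\infty)$, finite variance | $g\in\mathcal D((0,\infty))$ |
| (b) | on $(0,\infty)$, finite mean | $\lim_{a\uparrow c}\operatorname{var}(g;[a,c])=0$ for every $c>0$ |
| (c) | on $\mathbb R$, finite mean | $g$ is locally Lipschitz |

*When the condition holds, one draw per transition suffices.*

The idea is that a stationary probability is a ratio of expected occupation times between regenerations, and these expectations are l.s.c. in $P$. Conversely, every l.s.c. function bounded below by $3$ is such an expectation. The conditions in (b) and (c) come from repeatedly moving the mean by perturbations that are tiny in total variation.

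## 5. Examples

### 5.1. Well separated components

Take $Z_1=Z_2$ and $\pi_t=\mathcal N(a_t,\sigma^2I)$, with independent auxiliary draws. The Gibbs sampler on $(\tau,\beta)$ changes label with probability
$$
\epsilon=\int\frac{\pi_1\pi_2}{\pi_1+\pi_2}\le\frac12\int\sqrt{\pi_1\pi_2}=\frac12e^{-|a_1-a_2|^2/8\sigma^2}.
$$
Its autocorrelation time is $(1-\epsilon)/\epsilon$. With $f_t=\mathcal N(a_t,c\sigma^2I)$ and $0<c<2$, formula (6) gives Algorithm 1 the autocorrelation time
$$
1+\frac2J\Big(\big(c(2-c)\big)^{-d/2}-1\Big),
$$
whatever the separation and the noise level.

### 5.2. Other weights

With signed unbiased estimates of the *logarithms* of the weights, case (c) applies to $g(x)=x$. Exact labels are thus possible although $e^{\mu}$ has no nonnegative unbiased estimator in this class [12, Theorem 2.1]. They are impossible for $g(x)=\sqrt{|x|}$.

In case (b), continuity is neither necessary nor sufficient. The function $\mathbf 1_{\{x>1\}}$ is attainable, while $\mathbf 1_{\{x\ge1\}}$ is not. A continuous nowhere differentiable $g$ is not attainable either, although inserting averages of $J\to\infty$ draws in (4) is consistent. All three functions become attainable in case (a).

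## 6. Proofs

### 6.1. Proof of Theorem 1

(i) Since $Q_s(Y_s)=1$, formula (5) defines a probability with label marginal $p$. It size-biases the unselected blocks, as the pseudo-marginal method [3] does for the selected one. Since $p_t/Y_t$ is proportional to $1/\bar X_t$,
$$
\nu(t,db)\propto\frac1{\bar X_t(b_t)}\prod_{s=1}^mY_s(b_s)\,Q_s(db_s).
$$
So step 1 draws $\tau$ from its conditional law under $\nu$. Given $\tau=t$ and the other blocks, $b_t$ has law $Q_t$. Step 2 preserves this law, and the last point has law $\pi_t$.

(ii) Run the $m$ chains independently for ever, and cut chain $t$ into blocks $B_{t,0},B_{t,1},\dots$, where $B_{t,0}$ is the initial block. With independent standard exponential variables $E_{t,i}$, let clock $t$ ring at the times
$$
T_{t,j}=\sum_{i<j}E_{t,i}\,\bar X_t(B_{t,i}),\qquad j\ge1.
$$
Each ring replaces the current block of that component by the next one. Since exponential variables are memoryless, the next clock to ring is chosen according to (3). The successive rings therefore realise Algorithm 1.

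By (A1), the chain $(B_{t,i},E_{t,i})_i$ converges in total variation from every state, so it obeys the strong law from every state. Hence $T_{t,j}/j\to1/Z_t$, and clock $t$ rings at asymptotic rate $Z_t$. It follows that $N_t/k\to p_t$. The strong law within each component gives (ii).

(iii) Put
$$
D_t(j)=Z_tT_{t,j}-j=\sum_{i<j}\big(E_{t,i}Y_t(B_{t,i})-1\big).
$$
For the stationary chain, conditioning on the blocks gives
$$
\frac{\operatorname{Var}D_t(j)}j=Q_t(Y_t^2)+\frac1j\operatorname{Var}\sum_{i<j}Y_t(B_{t,i})\longrightarrow Q_t(Y_t^2)+\frac{\varsigma_t^2}J=v_t .
$$
A centred stationary sequence with a moment of order $2+\varepsilon$, geometric strong mixing and positive asymptotic variance satisfies Donsker's theorem [11]. By (A2) this applies to $D_t$. By (A1) and coupling, it applies from any initial block.

Let $U_k$ be the time of the $k$-th ring. From $T_{t,N_t}\le U_k<T_{t,N_t+1}$ we get
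$$
N_t+D_t(N_t)\le Z_tU_k<N_t+1+D_t(N_t+1).
$$
As $N_t/k\to p_t$, Donsker's theorem yields $N_t=Z_tU_k-G_t+o_{\mathbb P}(\sqrt k)$, where $G_t=D_t(\lfloor kp_t\rfloor)$. Summing over $t$ and eliminating $U_k$,
$$
N_t-kp_t=-G_t+p_t\sum_sG_s+o_{\mathbb P}(\sqrt k).
$$
The variables $G_s/\sqrt k$ are independent, with limits $\mathcal N(0,p_sv_s)$. This gives (6). ∎

### 6.2. Proof of Theorem 2

Let $\omega$ collect the labels and blocks of all images. Let $K_\eta$ be their kernel and $\nu_\eta$ the product of the laws (5). Write $\xi_{i,t}$ for the last point of block $t$ of image $i$, and put
$$
V=1+\sum_{i,t}|\xi_{i,t}|^2,\qquad \|\phi\|_r=\sup\frac{|\phi|}{V^r},\qquad W_\eta=1+\sum_{i,t}|\xi_{i,t}|_{\Gamma_t}^{2r},
$$
where $|\xi|_\Gamma^2=\xi^\top\Gamma^{-1}\xi$. On compact parameter sets, $W_\eta$ and $V^r$ are uniformly comparable.

**Lemma 1.** *For a compact convex parameter set $\mathcal H$ and an integer $r\ge1$, there are $C<\infty$ and $\lambda<1$ such that, for $\eta,\eta'\in\mathcal H$,*
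$$
K_\eta W_\eta\le\lambda W_\eta+C,\qquad \|K_\eta^k\phi-\nu_\eta(\phi)\|_r\le C\lambda^k\|\phi\|_r,
$$
$$
\|(K_\eta-K_{\eta'})\phi\|_{r+1}\le C|\eta-\eta'|\,\|\phi\|_r .
$$

*Proof.* On $\mathcal H$, $\log L_t(\xi)$ is bounded and Lipschitz in $\eta$, uniformly in $\xi$, and $X_t=1/(\rho_tL_t)$. So all label and acceptance probabilities are uniformly Lipschitz in $\eta$ and at least some $a>0$.

As in [2], write the proposal for coordinate $j$ as $O_j\xi+\zeta e_j/|e_j|_\Gamma$. Here $\zeta$ is standard normal and $O_j$ is the orthogonal projection on $e_j^\perp$ for $|\cdot|_\Gamma$. A vector whose norm is preserved by $O_d\cdots O_1$ is fixed by every $O_j$, hence is zero. By compactness, the norm of this product is at most some $\kappa<1$ on $\mathcal H$.

For a given image and component, consider the event that the component is selected and the $d$ uniforms of its first sweep are all below $a$. It has probability at least $a^{d+1}$ and is independent of the $\zeta$'s. Let $\theta=\kappa$ on this event and $\theta=1$ otherwise. The new last point satisfies
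$$
|\xi'|_\Gamma\le\theta|\xi|_\Gamma+\sum_{j=1}^{Jd}|\zeta_j|.
$$
Since $\mathbb E\theta^{2r}\le1-a^{d+1}(1-\kappa^{2r})$, taking moments of order $2r$ gives the first bound.

Next require that, in $m$ transitions, each image selects $1,\dots,m$ in turn and accepts every proposal. Each of these decisions has probability at least $a$. The new blocks then consist of the proposed values, whose Gaussian density is bounded below on the unit cube, uniformly over any sublevel set of $V$ and over $\mathcal H$. So $K_\eta^m$ has a uniform minorisation on each sublevel set. Harris' theorem [10] turns such a drift and minorisation into geometric convergence in the weighted norm, with constants depending only on theirs. This gives the second bound.

Finally, $K_\eta$ is a finite composition of label draws and coordinate updates, each bounded for every norm $\|\cdot\|_r$. The $\eta$-derivative of a proposal density at $x$ is at most $C(1+x^2+|\xi|^2)$ times that density. Each elementary step therefore satisfies the third bound, and telescoping gives it for $K_\eta$. ∎

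Fix $M>|s_0|$ and let $T=\inf\{k:|s_k|>M\}$. Let $\mathcal H$ be the convex hull of $\hat\eta(\{s\in\mathcal S_a:|s|\le M\})$. It suffices to argue on $\{T=\infty\}$.

*Moments.* By (1) and (2), when $\Delta_k<1$,
$$
\Gamma_{t,k}^{-1}\le\frac{1+n\Delta_k/a_g}{1-\Delta_k}\,\Gamma_{t,k-1}^{-1}.
$$
Thus $W_{\eta_k}\le(1+C\Delta_k)W_{\eta_{k-1}}$ for large $k$. By the drift inequality, $x_k=\mathbb E[W_{\eta_{k-1}}(\omega_k)\mathbf 1_{T\ge k}]$ is finite for all $k$ and eventually satisfies $x_{k+1}\le\lambda(1+C\Delta_k)x_k+C$. Hence
$$
\sup_k\mathbb E\big[V(\omega_k)^r\mathbf 1_{T\ge k}\big]<\infty\quad\text{for every }r.\tag{7}
$$

*Poisson equation.* We follow the method of [4]. Put $\bar S(\eta)=\nu_\eta(S)$, and note that $\|S\|_1<\infty$. Let $u_\eta$ be $\sum_{j\ge0}(K_\eta^jS-\bar S(\eta))$, shifted to vanish at a fixed state. Then $(I-K_\eta)u_\eta=S-\bar S(\eta)$ and $\|u_\eta\|_1\le C$.

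Let $\psi=(K_\eta-K_{\eta'})u_{\eta'}$. Subtracting the two Poisson equations gives $(I-K_\eta)(u_\eta-u_{\eta'})=\psi-\nu_\eta(\psi)$. Lemma 1 and the normalisation then give $\|u_\eta-u_{\eta'}\|_2\le C|\eta-\eta'|$. The same bound follows for $\tilde u_\eta=K_\eta u_\eta$.

*The noise.* Writing the index $k$ for $\eta_k$, split $e_k=S(\omega_k)-\bar S(\eta_{k-1})$ as
$$
\big[u_{k-1}(\omega_k)-\tilde u_{k-1}(\omega_{k-1})\big]+\big[\tilde u_{k-1}(\omega_{k-1})-\tilde u_k(\omega_k)\big]+\big[\tilde u_k(\omega_k)-\tilde u_{k-1}(\omega_k)\big].
$$
After multiplication by $\Delta_k$, each bracket gives an almost surely convergent series on $\{T=\infty\}$:

- The first, multiplied by $\mathbf 1_{T\ge k}$, gives a martingale bounded in $L^2$, by (7).
- The second converges by summation by parts, since (7) gives $\sum(\Delta_k-\Delta_{k+1})V(\omega_k)<\infty$ and $\Delta_kV(\omega_k)\to0$.
- The third has terms bounded by $C\Delta_k^2V(\omega_k)^3$, because $|\eta_k-\eta_{k-1}|\le C\Delta_kV(\omega_k)$.

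So $s_k=s_{k-1}+\Delta_k(h(s_{k-1})+e_k)$, where $h(s)=\bar S(\hat\eta(s))-s$ and $\sum\Delta_ke_k$ converges. By Theorem 1(i), $h$ is the mean field of the exact EM algorithm.

We conclude with two results of [7]. By its Lemma 2, used for this model in [2], the smooth function $w=-l\circ\hat\eta$ satisfies $F=\langle\nabla w,h\rangle\le0$. Moreover $w(\{F=0\})$ has empty interior, and $\hat\eta$ maps $\{F=0\}$ into $\{\nabla l=0\}$. Theorem 2 of [7] says that, under these conditions, a recursion of the above form which stays in a compact set satisfies $\operatorname{dist}(s_k,\{F=0\})\to0$. We apply it to each trajectory and use the continuity of $\hat\eta$. ∎

### 6.3. Proof of Theorem 3

**Lemma 2.** *If a metric space $M$ is covered by closed sets $F_1,F_2,\dots$ and $H|_{F_j}\in\mathcal D(F_j)$ for every $j$, then $H\in\mathcal D(M)$.*

*Proof.* Write $H=u_j-v_j$ on $F_j$, and extend both $u_j$ and $v_j$ by $1/\operatorname{dist}(\cdot,F_j)$ outside $F_j$. Multiply them by the indicator of the open set $(F_1\cup\dots\cup F_{j-1})^c$. The resulting functions are nonnegative and l.s.c., and only finitely many are nonzero at each point. Their sums $u=\sum u_j$ and $v=\sum v_j$ are therefore finite and l.s.c., and $H=u-v$. ∎

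In particular, on a separable space, a function which is locally in $\mathcal D$ is in $\mathcal D$. The last assertion of the theorem thus follows from (i) and (ii), since the two topologies agree on $\mathbb Z^m$.

The next lemma adapts the subtraction argument of [13].

**Lemma 3.** *If $A:\mathcal P\to[1,\infty)$ is weakly l.s.c., there are integers $n_j\ge2$ and bounded measurable $\phi_j\ge0$ such that $A(P)=\sum_{j\ge1}\int\phi_j\,dP^{\otimes n_j}$ on $\mathcal P$.*

*Proof.* Embed $\mathcal P$ in the compact space $M$ of laws on $[-\infty,\infty]^m$. Metrise it by $\operatorname{dist}(P,P')=\sum_i2^{-i}|P(\psi_i)-P'(\psi_i)|$, with $(\psi_i)$ dense in the unit ball of continuous functions. Put $A_0=0$ and, for $j\ge1$,
$$
A_j(P)=\inf_{P'\in\mathcal P}\{A(P')-1+j\operatorname{dist}(P,P')\}.
$$
These functions are continuous and non-decreasing in $j$ on $M$, and they tend to $A-1$ on $\mathcal P$. Hence $A=\sum_{j\ge1}(A_j-A_{j-1}+2^{-j})$. It suffices to expand a continuous $G>0$ on $M$.

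Let $\hat P_N$ be the empirical law of $N$ draws. Since $\mathbb E\operatorname{dist}(\hat P_N,P)\le N^{-1/2}$, the continuous functions $B_NG(P)=\mathbb E\,G(\hat P_N)$ converge uniformly to $G$. For large $N$, the remainder $G-\frac12B_NG$ is continuous and lies between $G/4$ and $3G/4$. The term $\frac12B_NG$ has the required form. Repeat with the remainder, which tends to zero geometrically. ∎

**Proof of (ii).** Write $H_t=u_t-v_t$ and set
$$
A_t=3\exp\Big(u_t+\sum_{s\ne t}v_s\Big).
$$
These functions are finite, l.s.c., at least $3$, and proportional to $p_t$. By Lemma 3, $A_t-2=\sum_j\int\phi_{t,j}\,dP^{\otimes n_{t,j}}$.

The sampler runs independent cycles, each with a constant label:

1. One transition chooses the label $t$ uniformly. It also chooses an index $j\ge1$ with probability $q_{t,j}=2^{-j}/n_{t,j}$. With the remaining probability, which is at least $1/2$, the cycle ends there.
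2. The next $n_{t,j}$ transitions each read one draw.
3. The sampler waits for $\phi_{t,j}/q_{t,j}$ transitions, where $\phi_{t,j}$ is evaluated at these draws and the ratio is rounded at random without bias.

The state records $t$, $j$, the draws read and the remaining wait. Given $t$, a cycle has mean length $1+\sum_j2^{-j}+(A_t-2)=A_t<\infty$. Length one has positive probability, and the current cycle ends from every state. By the renewal theorem the chain converges in total variation, and its stationary label law is proportional to $A_t$. ∎

**Proof of (i).** Call a family of sub-Markov kernels *continuous* if, for each starting state, it is continuous in $P$ for total variation. Products of continuous families are continuous, by dominated convergence. Coupling the first $j$ draws gives
$$
\|K_P(\omega,\cdot)-K_{P'}(\omega,\cdot)\|_{TV}\le j\|P-P'\|_{TV}+\mathbb P_{P,\omega}(\text{more than }j\text{ draws are read}).
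$$
So $K_P$ and $R_P=\sum_{j\ge1}2^{-j}K_P^j$ are continuous.

Moreover, $K_P(\omega,B)=\sum_j\int k_j\,dP^{\otimes j}$ with functions $k_j\ge0$ not depending on $P$. The laws in $\mathcal P$ are equivalent, so the null sets of $K_P(\omega,\cdot)$ do not depend on $P$. The same then holds for $R_P^2(\omega,\cdot)$.

*A continuous minorisation.* Fix $P_0$. A $\varphi$-irreducible kernel on a countably generated space has an accessible small set charged by its minorising measure [15, Theorem 5.2.2]. So there are a set $C$, a probability $\lambda$ on $C$ and $\varepsilon>0$ such that
$$
R_{P_0}(\omega,C)>0\ \text{ for all }\omega,\qquad R_{P_0}(\omega,\cdot)\ge\varepsilon\lambda\ \text{ for }\omega\in C.
$$
Let $r_P(\omega,\omega')\in[0,1]$ be a jointly measurable density of $R_P(\omega,\cdot)\wedge\varepsilon\lambda$ with respect to $\varepsilon\lambda$. It is continuous in $P$ in $L^1(\lambda)$ for each $\omega$, hence also in $L^1(\lambda\otimes\lambda)$. Set
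$$
a_P(\omega)=\int r_P(\omega,\cdot)\,d\lambda,\qquad c_P(\omega')=\int r_P(\cdot,\omega')\,d\lambda,
$$
$$
\chi_P=\varepsilon^2(2a_P-1)_+,\qquad \lambda_P=(2c_P-1)_+\,\lambda .
$$
For $x,x'\in[0,1]$ we have $xx'\ge(x+x'-1)_+\ge(2x-1)_+(2x'-1)_+$. Therefore
$$
R_P^2(\omega,d\omega')\ge\varepsilon^2\big(a_P(\omega)+c_P(\omega')-1\big)_+\lambda(d\omega')\ge\chi_P(\omega)\,\lambda_P(d\omega').
$$
So $M_P=R_P^2-\chi_P\otimes\lambda_P$ is a continuous family of sub-Markov kernels.

Since $\lambda_{P_0}(\chi_{P_0})=\varepsilon^2$, we have $\lambda_P(\chi_P)>0$ for $P$ near $P_0$. Fix such a $P$. The set $\{\chi_P>0\}$ has positive $\lambda$-measure, so it is charged by every $R_{P_0}^2(\omega,\cdot)$, hence by every $R_P^2(\omega,\cdot)$. Thus $R_P^2\chi_P>0$ everywhere, and $\nu_P(\chi_P)>0$.

*The stationary law.* We now use the regeneration argument of [17]. Invariance gives $\nu_P=\nu_P(\chi_P)\lambda_P+\nu_PM_P$. The measures $\nu_PM_P^j$ therefore decrease to a limit $\nu'$ with $\nu'M_P=\nu'$. Comparing masses gives $\nu'(\chi_P)=0$, so $\nu'R_P^2=\nu'$. Since $R_P^2\chi_P>0$, this forces $\nu'=0$. Iterating the invariance identity now gives
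$$
\frac{p_t(P)}{\nu_P(\chi_P)}=A_t(P):=\sum_{j\ge0}\lambda_PM_P^j(\ell=t).
$$
Near $P_0$, each $A_t$ is positive and finite. It is l.s.c. as a sum of nonnegative continuous functions. On a smaller neighbourhood $\log A_t$ is bounded below, so $H_t=\log A_t-\log A_1$ belongs to $\mathcal D$. ∎

### 6.4. Proof of Theorem 4

For a law $P$ on the line with mean $\mu(P)$, put $G(P)=g(\mu(P))$.

**Sufficiency.** By Theorem 3(ii), it is enough to show that $G\in\mathcal D$ for the weak topology.

(a) The mean is continuous on each closed set $\{\int x^2dP\le j\}$. Apply Lemma 2.

(b) The intervals $(a,c]$ with $\operatorname{var}(g;[a,c])<\infty$ cover $(0,\infty)$. Countably many suffice. Indeed, the union of their interiors has a countable subcover, and the remaining points are right endpoints of disjoint intervals.

On such an interval, the variation function is left-continuous by hypothesis. So $g=g_1-g_2$ there, with $g_1,g_2$ nonnegative, non-decreasing and left-continuous. Extend them by constants outside $[a,c]$. The mean is l.s.c. on positive laws, hence so is each $g_i\circ\mu$. The set $\{a<\mu\le c\}$ is the intersection of an open and a closed set, so it is a countable union of closed sets. Apply Lemma 2.

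(c) The functions $\mu^\pm(P)=\int x_\pm\,dP$ are l.s.c. Let $g_j$ be a bounded $\Lambda$-Lipschitz extension of $g|_{[-j,j]}$. On the closed set $\{\mu^++\mu^-\le j\}$,
$$
G=\big[g_j(\mu^+-\mu^-)+\Lambda(\mu^++\mu^-)\big]-\Lambda(\mu^++\mu^-).
$$
Both terms are continuous non-decreasing functions of $(\mu^+,\mu^-)$. They are therefore l.s.c., and they are bounded below. Apply Lemma 2.

**Necessity.** Fix the laws of all coordinates but one. By Theorem 3(i), $G$ is locally in $\mathcal D$, for total variation, on any family of equivalent laws in the class. Let $P^x$ be the exponential law of mean $x$ in cases (a) and (b), and $\mathcal N(x,1)$ in case (c). The map $x\mapsto P^x$ is continuous, so Lemma 2 settles (a).

In cases (b) and (c), suppose that the condition fails at a point $c$. Let $\mathcal Q$ consist of the absolutely continuous laws in the class which satisfy $P\ge P^c/2$. These laws are equivalent. Near $P^c$ in $\mathcal Q$, write $G=u-v$ as in the definition of $\mathcal D$, and put $w=u+v$. The identity $x+x'=|x-x'|+2\min(x,x')$, applied to the increments of $u$ and $v$, gives
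$$
\liminf_{P'\to P}\big[w(P')-w(P)-|G(P')-G(P)|\big]\ge0.\tag{8}
$$
As in [12], a law $P$ of mean $x$ can be moved by at most $\delta$ to a law of mean $x'$:
$$
P'=(1-\delta)P+\delta P^{\,x+(x'-x)/\delta}.\tag{9}
$$
This move is always allowed in case (c). In case (b) it is allowed when $x'>(1-\delta)x$.

We build a sequence $P_0=P^c,P_1,\dots$ by such moves, with each $\delta_j$ as small as we please given the past and $\sum\delta_j\le1/2$, such that
$$
\sup_j\int|x|\,dP_j<\infty,\qquad \sum_j|G(P_{j+1})-G(P_j)|=\infty.\tag{10}
$$

In case (b), there is $\varepsilon_0>0$ with $\operatorname{var}(g;[a,c])>\varepsilon_0$ for all $a<c$. When the mean is $c$ and $\delta_j$ has been chosen, move to a mean $a\in((1-\delta_j)c,c)$. Then climb back to $c$ through a partition along which $g$ varies by more than $\varepsilon_0$. These upward moves are allowed for every $\delta$. Repeating this gives (10).

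In case (c), choose $a_i\ne b_i$ within $2^{-i}$ of $c$ such that $|g(a_i)-g(b_i)|\ge2^i|a_i-b_i|$. For each $i$ in turn, move to $a_i$ and then cross between $a_i$ and $b_i$ a total of $\lceil2^{-i}/|a_i-b_i|\rceil$ times. Each $i$ contributes at least $1$ to the series in (10), while the mean travels a finite total distance. A move (9) raises the absolute moment by at most $\delta(|x|+1)+|x'-x|$. So (10) holds.

All the $P_j$ lie in $\mathcal Q$, because $\sum\delta_j\le1/2$. Once $P_j$ is built, choose a closed ball $B_j$ of $\mathcal Q$ centred at $P_j$ on which $w\ge w(P_j)-1$, with $B_j\subset B_{j-1}$ for $j\ge1$. By (8), we can take $\delta_j$ smaller than the radius of $B_j$ and so small that
$$
w(P_{j+1})\ge w(P_j)+|G(P_{j+1})-G(P_j)|-2^{-j}.
$$
Then $w(P_j)\to\infty$ by (10). The sequence converges in total variation to a law $P_\infty$, which has a finite mean by Fatou's lemma. So $P_\infty$ lies in $\mathcal Q$ and in every $B_j$. This gives $w(P_\infty)=\infty$, a contradiction. ∎

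## 7. Conclusion and discussion

The harmonic weights of [2] are the exact conditional probabilities of the extended law (5). Their bias comes from refreshing the chains that were not selected. Leaving those chains in place removes the need for $J\to\infty$ and makes each iteration cheaper. Theorems 3 and 4 show that, with finitely many labels, keeping memory makes a large and precisely described class of targets exactly attainable.

Exactness does not make a poor harmonic mean accurate. When $f_t$ is the prior and the posterior is much narrower, the quantities $v_t$ in (6) can be very large and the labels then move slowly. Theorem 1 allows any positive density $f_t$, and (6) is the natural criterion for choosing it. We have not tested Algorithm 1 on images, and the general sampler of Theorem 3 is an existence construction with no efficiency guarantee.

Two questions follow from this work. The first is whether Theorem 2 extends to densities $f_t$ learnt during the estimation. The second is which targets of Theorem 4(a) admit an exact sampler with one draw per transition and finite asymptotic variance.
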